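\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{\bf Cut at the First Gap: Multiplicity-Free Inference\\ for the Best-Performing Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leaderboard sorts algorithms by their results on a benchmark. We study a simple way to turn it into a confidence set for the best algorithm: test every entry against the next, with no correction, and discard everything below the first significant gap. For multinomial win counts, we prove that two-sided sign tests at level $\alpha\le 0.05$ retain the best algorithm with probability at least $1-\alpha$, for every sample size and any number of algorithms. For bounded scores with arbitrary dependence, the error has the same exponent as a single comparison. For independent log-concave noise, the worst-case coverage is exactly $\prod_{k\ge1}(1-\alpha^k)$. We also determine the Gupta--Nagel subset selection constant to within one count, for every sample size and alphabet, at confidence $0.95$ and above. It is the critical value of the one-sided sign test.
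\end{abstract}

\section{Introduction}

Benchmark studies often end without a clear winner. Suppose that the leading algorithms win $21$, $20$, $19$, $7$ and $6$ datasets, followed by a long tail. A reader sees the break between $19$ and $7$ and concludes that the best algorithm is one of the first three. A sign test of $19$ against $7$ is indeed significant. However, these two algorithms were chosen by sorting the data, and the position of the break was chosen by scanning the whole list. Each choice appears to require a multiplicity correction.

We show that neither does. One may test all adjacent pairs at the nominal level and cut the list at the first rejection. The best algorithm survives with the nominal confidence, however long the list is. In a large field the best algorithm may fall far behind the leader, but the space between them is then filled by other algorithms. We prove this for win counts, for arbitrarily dependent bounded scores such as accuracies and ranks, and for independent log-concave measurements.

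Our starting point is the work of Painsky \cite{P25}, who formulates the search for the most probable winner as multinomial subset selection. Two of his observations motivate our results. First, rank verification is a special case of subset selection, and he notes that there is no reduction in the opposite direction. We show that the tests used for rank verification nevertheless suffice to select a subset. Second, the exact rule of Gupta and Nagel \cite{GN} is available only for small samples and alphabets, and he describes the remaining regime as open. We resolve this regime at confidence $0.95$ and above, by showing that two tied algorithms are the worst case.

\section{Related Work}

The procedure that we study is old. Tukey \cite{Tukey} proposed splitting a sorted list of means at every gap that exceeds the least significant difference, and examined its behavior for equal normal means. We know of no earlier coverage guarantee for it under unequal means. The standard tool in machine learning is instead the Nemenyi test, which corrects for all pairs \cite{Demsar}.

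The gap between the winner and the runner-up is well understood. Gutmann and Maymin \cite{GM} showed that it needs no correction in log-concave location families, and Bofinger \cite{Bof} studied its critical values for normal data. Hung and Fithian \cite{HF} treated a class of exponential families that includes the multinomial. Their procedure descends the list for as long as the tests reject, so it says nothing when the two leaders are close. Gaussian extensions verify a top-$k$ set, with $k$ fixed in advance \cite{GFH,Sood}. Our rule continues past any number of non-rejections, and this is the main difficulty in its analysis. We borrow from \cite{HF} the idea of varying the split between two counts while holding the others fixed.

A second line of work compares every algorithm with the leader. For win counts, Gupta and Nagel \cite{GN} reduced the choice of a threshold to a numerical search, and Painsky \cite{P25} gave data-dependent thresholds. For dependent binary scores, a common threshold around the leader must be of order $\sqrt{\log A/n}$ in the worst case, with $A$ algorithms and $n$ observations \cite{P26}. Shi and Barber \cite{SB} compare a Gaussian winner with the entry $k$ places below it, using thresholds of order $\sqrt{\log k}$. Cross-validation and sample splitting give asymptotic coverage in high dimension \cite{ZLL,KR}. Our guarantees hold in finite samples, and the thresholds involve neither $A$ nor $k$.

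\section{Definitions and Problem Statement}

Let $\X$ be a finite or countable collection of algorithms. Algorithm $u$ wins a dataset with probability $p_u$, and $N_u$ is its number of wins on $n$ independent datasets. Fix a best algorithm $s\in\arg\max_u p_u$. We seek a data-dependent subset of $\X$ that contains $s$ with a prescribed probability under every $p$.

Write $N_{[1]}\ge N_{[2]}\ge\cdots$ for the sorted counts. The \emph{$k$th gap} is the pair $(N_{[k]},N_{[k+1]})$. It lies \emph{above $s$} if $N_s\le N_{[k+1]}$. Let $S_m$ be a sum of $m$ independent fair signs, and let
\[
\beta(a,b)=\P(S_{a+b}\ge a-b)
\]
be the one-sided sign test p-value for $a$ wins against $b$. The pair $(a,b)$ is \emph{significant} at level $\alpha$ if $2\beta(a,b)\le\alpha$.

The \emph{gap rule} returns the set $\mathcal G_\alpha$ of the $k$ leading algorithms, where $k$ is the position of the first significant gap. If there is no such gap, it returns $\X$. Thus $s\notin\mathcal G_\alpha$ exactly when some significant gap lies above $s$. For other kinds of scores, a gap is again a pair of adjacent sorted values, and its \emph{length} is their difference.

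\section{Main Results}

All proofs are in Section \ref{sec:proofs}.

\subsection{Win Counts}

\begin{theorem}\label{thm:gap}
Let $\alpha\le0.05$. For every $n$, every countable $\X$ and every $p$,
\[
\P(s\in\mathcal G_\alpha)\ge1-\alpha .
\]
Moreover, $\sup_{n,\X,p}\P(s\notin\mathcal G_\alpha)\le(1+o(1))\,\alpha/2$ as $\alpha\to0$.
\end{theorem}

The value $\alpha/2$ is the error of a single comparison between two tied algorithms. To first order, then, additional algorithms and additional tests cost nothing.

The proof transfers wins to $s$ from the algorithms above the gap, which leads to much more probable outcomes. If $s$ starts near the gap, it ends inside it, and its new rank identifies the gap. Different positions are therefore charged to disjoint events. If $s$ starts far below the $k$th gap, the gain in probability is exponential in $k$, and a sum over positions converges.

The same method gives a simple bound when only the first gap is tested.

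\begin{proposition}\label{prop:first}
For every $\alpha<1$, the probability that the first gap is significant and lies above $s$ is at most $\alpha/(2-\alpha)$.
\end{proposition}

When the best algorithm is unique, the test of \cite{HF} can therefore be run at level $2\delta/(1+\delta)$ and still have error at most $\delta$.

\subsection{General Scores}

The phenomenon extends beyond the multinomial model. Let $Y_1,\dots,Y_n$ be independent and identically distributed vectors in $[0,1]^{\X}$, where $Y_i(u)$ is the score of algorithm $u$ on dataset $i$. The coordinates may be arbitrarily dependent. Put $N_u=\sum_iY_i(u)$, and let $s$ maximize $\E Y_1(u)$.

\begin{theorem}\label{thm:bounded}
Let $\varepsilon(d)$ be the probability that a gap of length at least $d$ lies above $s$.
\begin{enumerate}
\item[(i)] For every $z\ge1$, $\ \varepsilon(z\sqrt n)\le 60z\,e^{-z^2/2}$.
\item[(ii)] If the scores are binary, then $\varepsilon(2+z\sqrt{n+1})\le3e^{-z^2/2}$ for every $z\ge0$.
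\end{enumerate}
\end{theorem}

Hoeffding's bound for one prespecified comparison is $e^{-z^2/2}$, so the exponent is unchanged. For example, classifiers evaluated on $n$ common test points may be cut at any gap of at least $2+\sqrt{2(n+1)\log(3/\delta)}$ correct answers. This is consistent with the lower bound of \cite{P26}, which concerns the distance from the leader.

For independent measurements we obtain the exact worst case. The next theorem extends the result of \cite{GM} from the first gap to all gaps.

\begin{theorem}\label{thm:euler}
Let $\X$ be finite and $X_u=\theta_u+\xi_u$, where the $\xi_u$ are independent with a common log-concave density. Let $s$ maximize $\theta_u$. Suppose that $\P(|\xi-\xi'|>d)=\alpha\le1/2$ for two independent copies of the noise. Then no gap longer than $d$ lies above $s$ with probability at least
\[
\prod_{k\ge1}(1-\alpha^k)=1-\alpha-\alpha^2+\alpha^5+\alpha^7-\cdots .
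\]
\end{theorem}

At $\alpha=0.05$ this coverage is $0.9475$.

\subsection{The Gupta--Nagel Constant}

A crowded leaderboard may have no significant gap. We therefore return to win counts and consider the rule of \cite{GN}, which discards $u$ when $N_{[1]}-N_u\ge d$.

\begin{theorem}\label{thm:GN}
Let $d\equiv n\pmod 2$ and $\P(S_n\ge d)\le0.05$. For every countable $\X$ and every $p$,
\[
\P(N_{[1]}-N_s\ge d)\le\P(S_n\ge d),
\]
with equality for $p=(1/2,1/2)$.
\end{theorem}

Given $\delta\le0.05$, let $d_n$ be the least $d\equiv n\pmod2$ with $\P(S_n\ge d)\le\delta$. By Theorem \ref{thm:GN}, the threshold $d_n$ has coverage at least $1-\delta$ on every alphabet. The threshold $d_n-2$ already fails on two symbols. Hence the smallest valid integer threshold is $d_n$ or $d_n-1$. On the scale of frequencies, the optimal fixed width is $\Phi^{-1}(1-\delta)/\sqrt n+O(1/n)$, uniformly over alphabets, where $\Phi$ is the standard normal distribution function.

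\section{Lower Bounds}

The first two statements below show that our bounds are sharp. The last two show that natural variations of the gap rule fail.

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] For $p=(1/2,1/2)$ and $n\to\infty$, we have $\P(s\notin\mathcal G_\alpha)\to\alpha/2$ and $\varepsilon(z\sqrt n)\to1-\Phi(z)$ for $z>0$.
\item[(ii)] The product in Theorem \ref{thm:euler} is the infimum of the coverage over all models allowed there.
\item[(iii)] If every algorithm is compared with the leader by an unadjusted sign test, the worst-case coverage is $0$.
\item[(iv)] If adjacent dependent scores are compared by unadjusted paired $t$-tests, the worst-case coverage is $0$.
\end{enumerate}
\end{theorem}

In particular, the validity of the gap rule does not follow from that of its individual tests. Part (iv) also explains why Theorem \ref{thm:bounded} uses a common threshold.

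\section{The Multiple Maxima Case}

None of our theorems assumes a unique maximizer. Each applies to any fixed element $s$ of the set $\mathcal S$ of maximizers.

In Theorems \ref{thm:bounded} and \ref{thm:euler}, all of $\mathcal S$ is retained with at most twice the stated error. Indeed, suppose that $s$ is retained and another maximizer is discarded. Then the list restricted to $\mathcal S$ has a long gap below $s$. All means in $\mathcal S$ are equal, so the same theorem bounds this event after replacing $Y$ by $1-Y$, or $X$ by $-X$. We do not prove such a statement for Theorems \ref{thm:gap} and \ref{thm:GN}.

\section{Numerical Examples}

For the counts $21,20,19,7,6,\dots$ of the introduction, rank verification stops at its first test. The third gap has two-sided p-value $0.029$, so Theorem \ref{thm:gap} gives the three leaders as a $0.95$ confidence set.

Next, consider the study of \cite{FD} as analyzed in \cite{P25}. The reported frequencies of Random Forest, AdaBoost and $k$-nearest neighbors correspond to $30$, $16$ and $9$ wins out of $117$. The scheme of \cite{P25} retains the first two, and so does Theorem \ref{thm:GN}, with $d_{117}=19$. The first gap has two-sided p-value $0.054$, so neither \cite{HF} nor Theorem \ref{thm:gap} cuts there. Proposition \ref{prop:first} allows this gap to be tested at level $0.095$, and gives Random Forest alone as a $0.95$ confidence set. These are separate procedures, and one of them should be chosen before seeing the data.

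\section{Conclusion}

A significant break in a leaderboard of win counts can be taken at face value as evidence that the best algorithm is above it. The same holds, with explicit constants, for bounded and for log-concave scores. The guarantee concerns the best algorithm only. It does not say that everything above the cut is better than everything below, nor that the selected set has minimal expected size. We leave open the largest levels at which Theorems \ref{thm:gap} and \ref{thm:GN} hold, and whether the error of the gap rule is at most $\alpha/2$ at conventional levels.

\section{Proofs}\label{sec:proofs}

\subsection{Binomial Preliminaries}

For integers $a>b\ge0$, write
\[
m=a+b,\qquad q=a-b,\qquad \beta=\P(S_m\ge q),\qquad \mu=\E[S_m\mid S_m\ge q].
\]
Since $\log(x/y)\ge2(x-y)/(x+y)$ for $x\ge y>0$, every $x\ge1$ in the support of $S_m$ satisfies
\begin{equation}\label{eq:ratio}
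\frac{\P(S_m=x)}{\P(S_m=x-2)}=\frac{m-x+2}{m+x}\le\exp\Big(-\frac{x^2-(x-2)^2}{2(m+1)}\Big).
\end{equation}
The upper bound on $\mu$ in the next lemma is a version of Bahadur's tail estimate \cite{Bah}.

\begin{lemma}\label{lem:mu}
We have $\mu\beta=a\,\P(S_m=q)$ and $\mu\le q+m/q$. For $m\ge2$,
\begin{equation}\label{eq:rec}
\P(S_{m-2}\ge q)=\beta\Big(1-\frac{(q-1)\mu}{m(m-1)}\Big).
\end{equation}
If $q\ge5$ and $(q-1)^2\ge2.5m$, then $(q-1)\mu\ge(q-1)^2+(m+3)/2$.
\end{lemma}

\begin{proof}
Let $V$ have the law of $(S_m-q)/2$ given $S_m\ge q$. Put $v_1=\E V$ and $v_2=\E V(V-1)$, so that $\mu=q+2v_1$. From $(a+j+1)\P(V=j+1)=(b-j)\P(V=j)$ we get
\[
\E[(b-V)f(V+1)]=\E[(a+V)f(V)]-af(0)\P(V=0).
\]
The choices $f(j)=1$, $j$ and $j(j-1)$ give
\[
\mu=a\P(V=0),\qquad b=(q+3)v_1+2v_2,\qquad 2bv_1=qv_2+2\E V^3\ge(q+6)v_2+2v_1 .
\]
The first two identities prove the first two claims. Equation \eqref{eq:rec} follows from
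\[
\beta-\P(S_{m-2}\ge q)=\tfrac14\P(S_{m-2}=q-2)-\tfrac14\P(S_{m-2}=q)=\frac{a(q-1)}{m(m-1)}\P(S_m=q).
\]
For the last claim put $c=q-1\ge4$. Then $4(b-1)\le0.8c^2-2c-6\le(c-4)(c+7)$, so
\[
b\le v_1\Big(q+3+\frac{4(b-1)}{q+6}\Big)\le2cv_1 .
\]
Hence $c\mu\ge cq+b=c^2+(m+c-1)/2\ge c^2+(m+3)/2$.
\end{proof}

\begin{lemma}\label{lem:num}
If $\beta\le0.05$, then $q\ge5$ and $(q-1)^2\ge2.5m$. If $\beta\le0.025$, then $q\ge6$ and $(q-1)^2\ge3.5m$.
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, $\beta$ is nondecreasing in $m$ for fixed $q$. Thus $\beta\ge2^{-q}$, which gives the bounds on $q$.

Wallis' inequality $\binom{2l}{l}4^{-l}\le(\pi(l+1/4))^{-1/2}$ and \eqref{eq:ratio} give
\[
\P(S_m=x)\le\sqrt{\frac{2}{\pi(m+1/2)}}\;e^{-x^2/(2m+2)}.
\]
For odd $m$, start from $\P(S_m=1)=\P(S_{m+1}=0)$ and use $\log\frac{m+3/2}{m+1/2}\ge\frac1{m+1}$. By Jensen's inequality, $e^{-x^2/(2m+2)}$ is at most $e^{1/(6m+6)}$ times its average over $[x-1,x+1]$. Summing over $|x|\le q-2$ yields
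\[
1-2\beta\le e^{5/(12m)}\Big(2\Phi\big((q-1)/\sqrt m\big)-1\Big).
\]
For $m\ge35$ the first factor is below $1.012$. Since $2\Phi(\sqrt{2.5})-1<0.8862$ and $2\Phi(\sqrt{3.5})-1<0.9387$, both claims follow.

For $m\le34$ it suffices to check, for each $q$, the smallest $m$ that violates the claim. For the first claim these pairs $(q,m)$ are $(5,7)$, $(6,12)$, $(7,15)$, $(8,20)$, $(9,27)$, $(10,34)$, and all have $\beta>0.057$. For the second they are $(6,8)$, $(7,11)$, $(8,16)$, $(9,19)$, $(10,24)$, $(11,29)$, and all have $\beta>0.03$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap} and Proposition \ref{prop:first}}

Symbols with $p_u=0$ do not affect the error event, so we remove them. For a finite nonempty $T\subseteq\X\setminus\{s\}$, put $k=|T|$ and
\begin{align*}
E_T&=\big\{(\min\nolimits_{u\in T}N_u,\ \max\nolimits_{u\notin T}N_u)\text{ is significant}\big\},\\
F_T&=\big\{N_u>N_v\text{ for all }u\in T,\ v\notin T\cup\{s\}\big\},\\
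G_T&=\big\{\{u\ne s:N_u\ge N_s\}=T\big\}.
\end{align*}
The error event is $\bigcup_TE_T$. The events $G_T$ are all disjoint, and the events $F_T$ are disjoint for each fixed $k$. We bound $\P(E_T)$ by multiples of $\P(G_T)$ and $\P(F_T)$.

\paragraph{Chains.}
Fix $T$ and $l$ distinct \emph{donors} $u_0,\dots,u_{l-1}\in T$. A \emph{step} moves one count from $u_i$ to $s$, where $i=N_s\bmod l$, provided that $N_{u_i}\ge1$. This map is injective, so its orbits partition the count vectors into finite chains.

Consider a chain that meets $E_T$, and let $N^0$ be its last point in $E_T$. Let $(a,b)$ be the significant pair at $N^0$, with $m,q,\beta$ as above. Let $h=b-N^0_s\ge0$. Index the chain so that $N^0$ is point $0$. Let $W$ denote probability restricted to the chain and divided by $\P(N^0)$, and let $w_j$ be the $W$-mass of point $j$. A step with donor $u$ multiplies the probability by $(p_s/p_u)N_u/(N_s+1)$. Since $p_s\ge p_u$,
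\begin{equation}\label{eq:step}
\frac{w_{j+1}}{w_j}\ge\frac{a-\lfloor j/l\rfloor}{b-h+j+1}
\end{equation}
along the whole chain. The chain continues for at least $la$ steps beyond $N^0$. Also, $W(E_T)\le\sum_{j\le0}w_j$, and $F_T$ holds at every $j\le l(q-1)$.

\paragraph{One donor.}
Let $l=1$ and $0\le h'\le h$. Put $f_j=\P(\Bin(m-h',1/2)=b-h'+j)$. By \eqref{eq:step},
\begin{equation}\label{eq:comp}
w_j\le f_j/f_0\quad(j\le0),\qquad w_j\ge f_j/f_0\quad(0\le j\le a),\qquad \sum_{j\le0}f_j=\beta(a,b-h').
\end{equation}
With $h'=0$ this gives $W(E_T)\le\frac{\beta}{1-\beta}W(F_T)$. Summing over chains and over singletons $T$ proves Proposition \ref{prop:first}.

From now on $\alpha\le0.05$, so Lemma \ref{lem:num} gives $q\ge6$ and $(q-1)^2\ge3.5m$. Take $h'=\min(h,q-1)$ and $\gamma=h'/(q-1)$. For $i<h'$, passing from $\Bin(m-i,1/2)$ to $\Bin(m-i-1,1/2)$ multiplies each atom at or above $a$ by at most $1-(q+i)/(m-i)$. Therefore
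\begin{equation}\label{eq:decay}
\beta(a,b-h')\le\beta\exp\Big(-\frac{h'(2q+h'-1)}{2m}\Big)\le\beta\,e^{-3.5(\gamma+\gamma^2/2)}.
\end{equation}

Suppose first that $\gamma>0.95$. The sequence $f_j$ is symmetric about $(q+h')/2\le q-1/2$, so $\sum_{j\le q-1}f_j\ge1/2$. By \eqref{eq:comp} and \eqref{eq:decay},
\[
W(E_T)\le2\beta e^{-4.9}\,W(F_T)\le0.01\alpha\,W(F_T).
\]

Now suppose that $\gamma\le0.95$, so that $h'=h\le q-2$. By convexity $e^{-3.5\gamma}\le1-\gamma$ on this range, and \eqref{eq:decay} is at most $(1-\gamma)\beta$. The terms $f_{h+1},\dots,f_{q-1}$ are the $q-1-h$ largest atoms of $\Bin(m-h,1/2)$. Convolution cannot increase the sum of a given number of largest atoms, and the $q-1$ largest atoms of $\Bin(m,1/2)$ sum to $1-2\beta$. Hence
\[
\sum_{j=h+1}^{q-1}f_j\ge(1-\gamma)(1-2\beta).
\]
Let $R$ be the rank of $s$ when ties are broken by independent uniform marks. At the points $h<j\le(q+h)/2$, the event $G_T$ holds. Moreover $R\ge2$ there, except for a possible two-way tie at $j=(q+h)/2$, in which case $R\ge2$ with probability at least $1/2$. By the symmetry of $f$,
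\[
W(G_T,\,R\ge2)\ge\frac{(1-\gamma)(1-2\beta)}{2f_0},
\qquad\text{and so}\qquad W(E_T)\le\frac{\alpha}{1-\alpha}W(G_T,\,R\ge2).
\]

Let $K=|\{u\ne s:N_u\ge N_s\}|$. Exchange the count and mark of $s$ with those of the top-ranked symbol. This maps $\{K\le4,R=i\}$ injectively into $\{K\le4,R=1\}$, and it does not decrease the probability because $p_s$ is maximal. Since $R\le K+1$, we get $\P(K\le4,R\ge2)\le\frac45\P(K\le4)$. Summing the two cases over chains and sets gives
\begin{equation}\label{eq:small}
\sum_{|T|\le4}\P(E_T)\le\frac{4\alpha}{5(1-\alpha)}\P(K\le4)+0.04\alpha\le0.85\alpha\,\P(K\le4)+0.04\alpha .
\end{equation}

\paragraph{All of $T$ as donors.}
Let $l=k\ge2$. Put
\[
L=\lfloor q/2\rfloor,\qquad r_j=\binom{m}{b+j}\Big/\binom mb=\prod_{i=0}^{j-1}\frac{a-i}{b+i+1},\qquad H=\sum_{j=1}^Lr_j .
\]
Then $H\,\P(S_m=q)\ge(1-2\beta)/2$. By \eqref{eq:step}, $w_{-j}\le(b/a)^j$ for $j\ge0$. Lemma \ref{lem:mu} now gives
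\begin{equation}\label{eq:tail}
W(E_T)\le\frac aq\le\Big(1+\frac m{q^2}\Big)\frac{\beta}{\P(S_m=q)}\le\frac97\cdot\frac{2\beta}{1-2\beta}\,H\le1.36\,\alpha H .
\end{equation}

Suppose first that $h>(k-1)q/2$. For $0\le i<L$, each of the $k$ steps from point $ki$ to point $k(i+1)$ has ratio at least $(a-i)/(b+i+1)$. Thus $w_{ki}\ge r_i^k$ for $i\le L$. By \eqref{eq:ratio}, $\log r_i\ge2i(q-i)/(m+1)$. The average of $i(q-i)$ over $1\le i\le L$ is at least $q(q+1)/6$, so $H/L\ge e^{q^2/(3m)}$. Jensen's inequality gives $W(F_T)\ge\sum_{i=1}^Lr_i^k\ge H(H/L)^{k-1}$. Hence
\begin{equation}\label{eq:far}
W(E_T)\le1.36\,\alpha\,e^{-(k-1)q^2/(3m)}\,W(F_T).
\end{equation}

Now suppose that $h\le(k-1)q/2$. Let $J=\lfloor k(q+h)/(k+1)\rfloor$, so that $J-h\ge L$. At a point $0\le j\le J$, every count in $T$ is at least $a-\lceil j/k\rceil\ge b-h+j=N_s$. It follows that $w_j$ is nondecreasing on $[0,J]$, and that $G_T$ holds for $h<j\le J$. For any integer $\tau\ge0$ with $L+\tau\le kq/(k+1)$, we therefore have
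\[
W(G_T)\ge\sum_{j=1}^Lw_{j+\tau}.
\]
Apply \eqref{eq:step}, together with $\log(x/y)\ge(x-y)/a$ for $0<y\le x\le a$. For $1\le j\le L$ this gives
\begin{equation}\label{eq:gain}
a\log\frac{w_{j+\tau}}{r_j}\ge\Big(1-\frac1k\Big)\frac{j(j-1)}2+\sum_{i=j}^{j+\tau-1}\Big(q-1-\Big(1+\frac1k\Big)i\Big).
\end{equation}

For $k\ge5$ take $\tau=\lfloor q/3\rfloor$. The right side of \eqref{eq:gain} is at least
\[
0.4j(j-1)+\tau(q-0.4-1.2j-0.6\tau)\ge\tau(q-1-1.5\tau)-0.1\ge\frac{q(q-2)}6-0.1\ge\frac{q^2}{10}.
\]
The first inequality minimizes over real $j$, and the second uses concavity in $\tau$ on $[(q-2)/3,\,q/3]$. Also $a=(m+q)/2\le(q^2+1.5q+1)/7\le q^2/5$. Hence $W(G_T)\ge e^{1/2}H$, and \eqref{eq:tail} gives $W(E_T)\le0.83\alpha\,W(G_T)$. Combining this with \eqref{eq:far} and $e^{3.5/3}>3.2$,
\begin{equation}\label{eq:large}
\sum_{|T|\ge5}\P(E_T)\le0.83\alpha\,\P(K\ge5)+1.36\alpha\sum_{k\ge5}3.2^{1-k}\le0.83\alpha\,\P(K\ge5)+0.02\alpha .
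\end{equation}
The sum of \eqref{eq:small} and \eqref{eq:large} is at most $0.91\alpha$. This proves the first claim of the theorem.

\paragraph{Small levels.}
Let $\zeta$ be the infimum of $q^2/m$ over significant pairs. The central limit theorem and $\beta\ge2^{-m}$ show that $\zeta\to\infty$ as $\alpha\to0$. For every $k\ge2$ we may take $\tau=\lfloor q/6\rfloor\ge q/11$ in \eqref{eq:gain}. Read in reverse order, the terms of the sum there are at least $1/2,2,7/2,\dots$, so they total at least $\tau^2/2$. Since $a\le m$, we obtain $W(G_T)\ge e^{\zeta/242}H$ whenever $h\le(k-1)q/2$. Use \eqref{eq:far} for the other chains, and Proposition \ref{prop:first} for $k=1$. Then
\[
\P(s\notin\mathcal G_\alpha)\le\frac{\alpha}{2-\alpha}+1.36\alpha\Big(e^{-\zeta/242}+\sum_{k\ge2}e^{-(k-1)\zeta/3}\Big)=(1+o(1))\frac\alpha2 .\qquad\square
\]

\subsection{Proof of Theorem \ref{thm:bounded}}

Exhaust $\X$ by increasing finite sets that contain $s$. A long gap above $s$ in $\X$ yields one in all sufficiently large sets of this sequence. By Fatou's lemma, we may assume that $\X$ is finite. For each nonempty $T\subseteq\X\setminus\{s\}$, fix an element $v=v(T)\in T$.

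\paragraph{Part (i).}
Put $d=z\sqrt n$. The claim is trivial unless $z\ge2$ and $d\le n$, which imply $n\ge4$. Let $\eta=n/d$, $D=d-\eta$ and $\kappa=e^{-D^2/(2n)}$. Then $D\ge3d/4\ge1.5\sqrt n$ and $\kappa\le e^{1-z^2/2}$. Write $\theta=\E Y_1(s)$ and $Z_u=N_u-n\theta$.

Hoeffding's inequality gives $\P(Z_s\le-D/2)\le\kappa$. Outside this event, a gap of length at least $d$ above $s$ contains an interval $(a_i-D,a_i)$, where $a_i=D/2+i\eta\le n$ and $i\ge0$ is an integer. Fix $i$, and let
\[
A_T=\{Z_u\ge a_i\text{ for }u\in T,\ \ Z_u\le a_i-D\text{ for }u\notin T\}.
\]
Changing one observation changes each $Z_u$ by at most $1$. Hence distinct sets $A_T$ are at Hamming distance at least $D$.

Let $n'=\min\{n,\lceil n(D+\sqrt n)/(2a_i)\rceil\}$ and
\[
A_T'=A_T\cap\Big\{\sum_{j\le n'}(Y_j(v)-\theta)\ge D/2\Big\}.
\]
We claim that $\P(A_T)\le2\P(A'_T)$. If $n'=n$, the two events coincide. Otherwise, condition on the unordered sample. On $A_T$, the partial sum has conditional mean at least $(D+\sqrt n)/2$ and variance at most $n/4$. Cantelli's inequality proves the claim.

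Now condition on the last $n-n'$ observations, and put $\kappa'=e^{-D^2/(2n')}$. By Hoeffding's inequality, each $A'_T$ has probability at most $\kappa'$. We use a standard consequence of McDiarmid's inequality \cite{McD}: in a product of $n'$ probability spaces, sets $B,B'$ at Hamming distance at least $D$ satisfy $\P(B)\P(B')\le e^{-D^2/n'}$. If the $A'_T$ had total probability above $3\kappa'$, we could split them into two groups, each of probability above $\kappa'$. This is impossible, so $\sum_T\P(A_T)\le6\kappa'$.

Since $a_i\le n$ and $2\le\sqrt n$, we have $n/n'\ge\max\{1,(D+2i\eta)/(D+2\sqrt n)\}$. Also $D^2/(d(D+2\sqrt n))\ge9/28>0.32$. Hence $\kappa'\le\kappa e^{-0.32(i-z)_+}$. Summing over $i$,
\[
\varepsilon(d)\le\kappa+6\kappa\Big(z+1+\frac1{1-e^{-0.32}}\Big)\le(6z+29)\kappa\le60z\,e^{-z^2/2}.
\]

\paragraph{Part (ii).}
The claim is trivial for $z\le1.48$. Otherwise let $\sigma=\sqrt{n+1}$, $d=2+z\sigma$ and $\Delta_u=N_u-N_s$. For $i\ge0$ put $y_i=(i+1)\sigma/2$ and $a_i=i\sigma/2+d$, and define
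\[
C_{T,i}=\big\{\{u:\Delta_u>y_i\}=T\big\},\qquad A_{T,i}=C_{T,i}\cap\{\Delta_u\ge a_i\text{ for all }u\in T\}.
\]
A gap of length at least $d$ above $s$ implies some $A_{T,i}$. Let $j\ge1$ be the integer with $a_i-2j\in(y_i,y_i+2]$.

Fix $T$ and $i$ with $\P(A_{T,i})>0$. Call an observation positive if $Y(v)>Y(s)$ and negative if $Y(v)<Y(s)$. Condition on the $m\le n$ indices of these two types, and on all other observations. For each of the $m$ indices, draw a positive and a negative version from the respective conditional laws, and order the indices at random. The sample is reproduced in law by using the positive versions at the first $M$ indices and the negative versions at the rest. Here $M$ is an independent binomial variable with $m$ trials and success probability at most $1/2$.

Condition on everything except $M$, so that the sample is a function of $x=\Delta_v=2M-m$. Lowering $x$ by $2$ changes one term $Y(u)-Y(s)$ from a value in $\{0,1\}$ to a value in $\{-1,0\}$. Thus it lowers every $\Delta_u$ by $0$, $1$ or $2$, and $x\mapsto x-2j$ maps $A_{T,i}$ injectively into $C_{T,i}$. The upper bound in \eqref{eq:ratio} also holds for success probabilities below $1/2$. Since $x\ge a_i\ge y_i+2$ on $A_{T,i}$,
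\[
\frac{\P(A_{T,i})}{\P(C_{T,i})}\le\exp\Big(-\frac{a_i^2-(y_i+2)^2}{2\sigma^2}\Big)\le\exp\Big(-\frac{(a_i-2)^2-y_i^2}{2\sigma^2}\Big)=e^{-z^2/2+1/8-i(2z-1)/4}.
\]
For each $i$ the events $C_{T,i}$ are disjoint. The claim follows by summing, because $e^{1/8}/(1-e^{-0.49})<3$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:euler}}

Let $\psi(r)=1-\prod_{k\ge1}(1-r^k)$. Assume that $\theta_s=0$, let $\bar F$ be the survival function of the noise, and put $\rho(x)=\bar F(x+d)/\bar F(x)$. By log-concavity, $\rho$ is nonincreasing.

Condition on $X_s=x$ and reveal the other measurements from the bottom up. Suppose that the last revealed value is $y\ge x$ and that $k$ algorithms remain. Their values are independent, each conditioned to exceed $y$. The next gap is longer than $d$ with probability $\prod_u\rho(y-\theta_u)\le\rho(x)^k$. Each $k$ occurs at most once, so the error probability is at most $\E\psi(U)$, where $U=\rho(\xi_s)$.

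Let $U'$ be an independent copy of $U$, and let $w=\E U$. Conditioning on the smaller of two noise variables gives $\alpha=\E\max(U,U')$. By Jensen's inequality,
\[
\alpha-w=\E(U-U')_+\ge\E(U-w)_+ .
\]
We check below that $\psi'\le2$ on $[0,1)$ and $\psi'\ge1$ on $[0,1/2]$. Consequently,
\[
\E\psi(U)\le\psi(w)+2\E(U-w)_+-\E(w-U)_+\le\psi(w)+\alpha-w\le\psi(\alpha).
\]

For the upper bound, write $\psi'(r)=\sum_kkr^{k-1}\prod_{l\ne k}(1-r^l)$ and keep only the first two factors of each product. This gives
\[
\psi'(r)\le1+2r-4r^4+3r^5=2-(1-r)\big[(1-r)(1-r^2)-r^3(2-3r)\big].
\]
The bracket is nonnegative for $r\ge2/3$, and is at least $5/27-1/16$ otherwise. For the lower bound, Euler's pentagonal number theorem shows that $\psi(r)-r-r^2$ is a power series that starts at $r^5$ and has coefficients in $\{0,\pm1\}$. For $r\le1/2$ we get $\psi'(r)\ge1+2r-\sum_{k\ge5}kr^{k-1}\ge1+2r-12r^4\ge1$. \hfill$\square$

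\subsection{Proof of Theorem \ref{thm:GN}}

We may assume that $d\le n$. By Lemma \ref{lem:num}, $d\ge5$ and $(d-1)^2\ge2.5n$. The error event implies $n-2N_s\ge d$, which settles the case $p_s\ge1/2$. Assume that $p_s<1/2$, and write $B(m)=\P(S_m\ge d)$.

\paragraph{A majorant of $B$.}
Put $\nu=n+1.1$ and $\ell(x)=3.45-2.05x/\nu$, so that $1.4\le\ell\le3.45$ on $[0,n]$. Define
\[
\varphi(n)=B(n),\qquad \varphi(m-1)=\Big(1-\frac{\ell(m)}m\Big)\varphi(m)\ \ (6\le m\le n),\qquad \varphi(m)=0\ \ (m\le4).
\]
We claim that $\varphi\ge B$. Let $m\equiv n\pmod 2$ with $d+2\le m\le n$, and put $y=m-1/2$. Then
\begin{align*}
m(m-1)\Big(1-\frac{\varphi(m-2)}{\varphi(m)}\Big)&=6.9y-\frac{4.1y^2}\nu+\frac{1.025}\nu-\ell(m)\ell(m-1)\\
&\le0.5y+2.5\nu+0.17-1.96\le2.5n+\frac{m+3}2 .
\end{align*}
By Lemma \ref{lem:mu}, the same expression with $B$ in place of $\varphi$ is at least $2.5n+(m+3)/2$. Downward induction gives $\varphi(m)\ge B(m)$ for all $m\ge d$ of this parity. For the other parity, $B(m)=\P(S_m\ge d+1)\le B(m-1)\le\varphi(m)$. Finally, $B(m)=0$ for $m<d$.

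\paragraph{Binomial averages.}
Let $g(t)=\E\varphi(M)$ with $M\sim\Bin(n,t)$, and let $\lambda(t)=tg'(t)/g(t)$. We have
\[
tg'(t)=\E\big[M(\varphi(M)-\varphi(M-1))\big]\ge\E[\ell(M)\varphi(M)],\qquad t(1-t)g'(t)=\E[(M-nt)\varphi(M)].
\]
Since $\ell$ is affine, these give $\lambda\ge\ell(nt+(1-t)\lambda)$.

Put $t'=\max(t,2/3)$. If $\lambda\le2.1$, then $nt+(1-t)\lambda\le nt'+2.1(1-t')\le\nu t'$, and so $\lambda\ge3.45-2.05t'$. The concave function $t'(3.45-2.05t')$ exceeds $\log4$ at both $2/3$ and $1$. Since $\frac32\log4<2.1$, we conclude in every case that $\lambda(t)\ge(\log4)/t'$. Thus $g$ is increasing, and integration from $g(1)=B(n)$ gives
\begin{equation}\label{eq:g}
g(t)\le4^{1-1/t}B(n)\quad(t\ge2/3),\qquad g(t)\le\tfrac98t^2B(n)\quad(t\le2/3).
\end{equation}

\paragraph{Summing over rivals.}
Fix $u\ne s$, and put $y_u=p_u/p_s\le1$ and $t_u=2\sqrt{p_up_s}$. For $i-j\ge d$,
\[
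p_u^ip_s^j(1-p_u-p_s)^{n-i-j}\le y_u^{d/2}(t_u/2)^{i+j}(1-t_u)^{n-i-j}.
\]
Multiply by the trinomial coefficients and sum. With $t=2p_s\ge t_u$, this yields $\P(N_u-N_s\ge d)\le y_u^{d/2}g(t_u)\le y_u^2\,g(t)$. Hence the error probability is at most $g(t)\sum_{u\ne s}y_u^2$, where $\sum_{u\ne s}y_u=2/t-1$.

If $t\le2/3$, then \eqref{eq:g} bounds the error by $\frac98t(2-t)B(n)\le B(n)$. Otherwise write $2/t-1=1+x$ with $0<x<1$. Then $\sum y_u^2\le1+x^2$, and \eqref{eq:g} bounds the error by $(1+x^2)2^{-x}B(n)$. This is at most $B(n)$, because $2^x-x^2$ is concave on $[0,1]$ and equals $1$ at both ends. Equality for $p=(1/2,1/2)$ is immediate. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

Part (i) is the central limit theorem, with win indicators as the scores.

For (ii), take $A$ equal means and standard exponential noise, so that $\alpha=e^{-d}$. By R\'enyi's representation, the gap lengths are independent, and the $k$th is exponential with rate $k$. The rank of $s$ is uniform and independent of them. The coverage is $A^{-1}\sum_{j=0}^{A-1}\prod_{k\le j}(1-\alpha^k)$, which tends to the stated product.

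For (iii), take $p$ uniform on $A$ symbols. As $n\to\infty$, the coverage tends to
\[
\P\big(\max\nolimits_uZ_u-Z_s<\sqrt2\,\Phi^{-1}(1-\alpha/2)\big),
\]
where the $Z_u$ are independent standard normal variables. This tends to $0$ as $A\to\infty$.

For (iv), fix an odd $n\ge3$. Let $Y_i(s)=1/2$ and $Y_i(k)=1/2+\epsilon^k\xi_{ik}$ for $1\le k<A$, where the $\xi_{ik}$ are independent fair signs and $\epsilon<1/(4n)$. If $\sum_i\xi_{ik}>0$, then $k$ lies above $s$, and its lower neighbor is $s$ or some $l>k$. The paired differences with this neighbor are $\epsilon^k(\xi_{ik}+O(\epsilon))$. For $\epsilon$ small enough, depending only on $n$ and the level, the gap below $k$ is therefore significant whenever the $t$-statistic of $(\xi_{ik})_{i\le n}$ exceeds its critical value. These events are independent across $k$ and have a common positive probability. Let $A\to\infty$. \hfill$\square$

\begin{thebibliography}{99}
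\bibitem{Bah} R.~R. Bahadur. Some approximations to the binomial distribution function. \emph{Annals of Mathematical Statistics}, 31, 1960.
\bibitem{Bof} E.~Bofinger. Least significant spacing for ``one versus the rest'' normal populations. \emph{Communications in Statistics -- Theory and Methods}, 17, 1988.
\bibitem{Demsar} J.~Dem\v{s}ar. Statistical comparisons of classifiers over multiple data sets. \emph{Journal of Machine Learning Research}, 7, 2006.
\bibitem{FD} M.~Fern\'andez-Delgado, E.~Cernadas, S.~Barro and D.~Amorim. Do we need hundreds of classifiers to solve real world classification problems? \emph{Journal of Machine Learning Research}, 15, 2014.
\bibitem{GFH} J.~Goldwasser, W.~Fithian and G.~Hooker. Gaussian rank verification. arXiv:2501.14142, 2025.
\bibitem{GN} S.~S. Gupta and K.~Nagel. On selection and ranking procedures and order statistics from the multinomial distribution. \emph{Sankhy\=a B}, 29, 1967.
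\bibitem{GM} S.~Gutmann and Z.~Maymin. Is the selected population the best? \emph{Annals of Statistics}, 15, 1987.
\bibitem{HF} K.~Hung and W.~Fithian. Rank verification for exponential families. \emph{Annals of Statistics}, 47, 2019.
\bibitem{KR} I.~Kim and A.~Ramdas. Locally minimax optimal confidence sets for the best model. arXiv:2503.21639, 2025.
\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{P25} A.~Painsky. Near optimal inference for the best-performing algorithm. arXiv:2508.05173, 2025.
\bibitem{P26} A.~Painsky. Inferring the winner among dependent binomials. arXiv:2612.20565, 2026.
\bibitem{SB} K.~Shi and R.~F. Barber. Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403, 2026.
\bibitem{Sood} A.~Sood. Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065, 2025.
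\bibitem{Tukey} J.~W. Tukey. Comparing individual means in the analysis of variance. \emph{Biometrics}, 5, 1949.
\bibitem{ZLL} T.~Zhang, H.~Lee and J.~Lei. Winners with confidence: discrete argmin inference with an application to model selection. Preprint, 2024.
\end{thebibliography}

\end{document}
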